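\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\out}{\mathcal{S}_T}
\newcommand{\DKL}[2]{D_{\mathrm{KL}}\!\left(#1\,\middle\|\,#2\right)}

\title{Expressivity of Diffusion Transports at a Fixed Time Horizon:\\ Exact Generation by Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability flow ODE of a variance-preserving diffusion defines a normalizing flow. The Gaussian pullbacks of these flows are known to be $L^1$-dense if the time horizon may tend to infinity. We show that the long horizon is unnecessary. For every fixed $T>0$, every probability measure on $\R^n$ has a reweighting whose score, inserted into the ODE and started from the standard Gaussian, generates the original measure exactly. The reweighted measure is finite under a Gaussian tail condition with an optimal constant. Wherever the target has a positive H\"older density, the transport is a $C^1$-diffeomorphism. Consequently, at any fixed horizon, the bi-Lipschitz transports of finite Gaussian mixtures are universal in $L^1$. They are universal in Kullback--Leibler divergence precisely for the targets of finite relative entropy with respect to the Gaussian.
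\end{abstract}

\section{Introduction}

A normalizing flow describes a data distribution as the image of a Gaussian under an invertible map~\cite{Rezende}. Bi-Lipschitz constraints make both directions of this map stable~\cite{Behrmann}, while a fixed bound on the constants excludes certain targets~\cite{Cornish,Verine}. Score-based diffusion models~\cite{Song} supply a distinguished family of invertible maps: an initial law and a time horizon $T$ determine a transport through the probability flow ODE. Iske and Sch\"onlieb~\cite{IS} used this family to prove that Gaussian pullbacks of bi-Lipschitz maps are $L^1$-dense. Their construction first replaces the target by a nearby Gaussian convolution. It then increases $T$ until the terminal marginal of the diffusion is almost Gaussian.

The first of these steps introduces a freedom that the second does not use, since the initial law of the diffusion no longer has to be the target. This suggests the following question. \emph{If the horizon $T$ is fixed, which targets can be reached by varying the initial law alone?} One might expect only a small set. A short diffusion barely changes its initial law, and its terminal marginal is standard Gaussian only if the initial law is. Moreover, one measure determines the vector field at all times, so the flow cannot be steered along the way.

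\textbf{Contribution:} We prove that every probability measure can be reached exactly, at every horizon. The required initial measure is a reweighting of the target, and it is finite if the tails of the target are lighter than those of $\mathcal N(0,e^TI_n)$. Its terminal marginal is generally far from Gaussian, but the error caused by this mismatch cancels the reweighting. We also prove interior regularity of the resulting transport. This yields the universality theorem of~\cite{IS} at every fixed horizon, and extends it to Kullback--Leibler (KL) divergence on the largest possible class of targets.

\textbf{Organization:} Section~\ref{sec:setting} fixes the setting, discusses earlier work and lists the contributions. Section~\ref{sec:main} contains the existence, regularity and universality theorems. Section~\ref{sec:bridge} compares the problem with its stochastic counterpart and quantifies the reweighting, and Section~\ref{sec:examples} gives explicit solutions. The proofs are in the appendices.

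\section{Motivation, Setting and Contributions}\label{sec:setting}

Let $p_Z$ be the standard Gaussian density on $\R^n$. The Gaussian pullback of a diffeomorphism $\varphi$ is
\[
(\varphi^{-1})_\#p_Z=(p_Z\circ\varphi)\,|\det\nabla\varphi|.
\]
We study these pullbacks for diffusion transports with a horizon $T>0$ that is fixed throughout.

\subsection{The Variance-Preserving (VP) Probability Flow}

Write $\phi_v$ for the density of $\mathcal N(0,vI_n)$, and let $a(t)=e^{-t/2}$ and $\sigma^2(t)=1-e^{-t}$. The VP process $\d X_t=-\frac12X_t\,\d t+\d W_t$ with initial measure $\mu$ has the marginals and scores
\[
p_t(x)=\int\phi_{\sigma^2(t)}\big(x-a(t)y\big)\,\mu(\d y),\qquad s_t=\nabla\log p_t .
\]
The score does not depend on the normalization of $\mu$. We therefore allow any nonzero Borel measure with
\begin{equation}\tag{A0}\label{A0}
p_T(x)<\infty\quad\text{for all }x\in\R^n .
\end{equation}
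The probability flow ODE, whose solution maps we denote by $\varphi_{s\to t}$, is
\begin{equation}\label{eq:ode}
\frac{\d x}{\d t}=-\frac12x-\frac12s_t(x).
\end{equation}

We call $\mu$ \emph{admissible} if~\eqref{A0} holds and, for almost every $z$, the solution of~\eqref{eq:ode} with $x(T)=z$ exists on $(0,T]$ and has a limit $G_\mu(z)$ as $t\downarrow0$. Every finite nonzero measure is admissible (Lemma~\ref{lem:adm}). The \emph{output} of an admissible measure is
\[
\out\mu:=(G_\mu)_\#p_Z .
\]
This is the law produced by the deterministic sampler that uses the exact score of $\mu$ and starts from $p_Z$. If $\varphi_{0\to T}$ is a diffeomorphism of $\R^n$, then $\out\mu$ is its Gaussian pullback.

\subsection{Noise-Level Coordinates}

The proofs use the variables $r=\sigma(t)/a(t)$ and $\xi=x/a(t)$, as in~\cite{DDIM}. The horizon becomes $R=\sqrt{e^T-1}$, the latent density becomes $\nu=\phi_{1+R^2}$, and the marginals become
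\[
h_r=\mu*\phi_{r^2}=(2\pi r^2)^{-n/2}A_r,\qquad A_r(x):=\int e^{-|x-y|^2/(2r^2)}\,\mu(\d y).
\]
Note that $A_r(x)$ is nondecreasing in $r$. Assumption~\eqref{A0} says that $e^{-|y|^2/(2R^2)}\mu(\d y)$ has exponential moments of all orders. Thus $\mu$ is locally finite, and we may differentiate under the integral on $(0,R]\times\R^n$.

Let $\E_{r,x}$ and $\Cov_{r,x}$ refer to the posterior $Y\sim A_r(x)^{-1}e^{-|x-y|^2/(2r^2)}\mu(\d y)$, and put $V=(x-Y)/r$. Then~\eqref{eq:ode} reads $\d\xi/\d r=u_r(\xi)$, where
\begin{equation}\label{eq:u}
u_r(x)=-r\nabla\log h_r(x)=\E_{r,x}V,\qquad \nabla u_r(x)=\frac1r\big(I_n-\Cov_{r,x}V\big).
\end{equation}
We write $F_{r\to r'}$ for the solution maps, $\xi_r(z)$ for the solution with $\xi_R=z$, and $G(z)=\lim_{r\downarrow0}\xi_r(z)$. In these coordinates, $\out\mu=G_\#\nu$.

\textbf{Notation.} We identify measures with their densities. The target is $P$, and $p_H$ is its density where one exists. We write $B(x,\rho)$ for the closed Euclidean ball, $B_\rho=B(0,\rho)$, and $\operatorname{vol}$ for Lebesgue measure. Further, $\mathcal M$ is the class of finite Gaussian mixtures $\sum_k\alpha_k\phi_v(\cdot-m_k)$ with a common variance $v>0$. Positive constants $c,C$ may change from line to line.

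\subsection{Related Literature}

\textbf{Universality of Flows.} The closest result is~\cite[Corollary~9]{IS}. It states that for every density $p_H$ and every $\varepsilon>0$ there are a Gaussian convolution $p$ and a horizon $T=T(p_H,\varepsilon)$ such that the transport of $p$ is bi-Lipschitz and $\|p_H-\out p\|_{L^1}<\varepsilon$. KL convergence as $T\to\infty$ is obtained there for targets whose score is Lipschitz up to $t=0$. Universality in total variation is also known for broad families of controlled ODEs, see~\cite{Alvarez} and its references. In those families the vector field can be chosen anew on each time interval, which is impossible for exact scores.

\textbf{Finite Horizons.} Convergence bounds for diffusion samplers contain an initialization term that vanishes as $T\to\infty$~\cite{CLL,Benton}. One remedy replaces the Gaussian by a learned approximation of $p_T$~\cite{Franzese,Fassina}. Another uses a schedule with zero terminal signal~\cite{Lin}, which amounts to $T=\infty$ in our normalization. A third changes the forward process~\cite{DSB,Kaba}. We keep the Gaussian, the horizon and the forward process, and change only the initial measure. For the stochastic sampler, this problem is the classical Schr\"odinger system~\cite{Leonard}, as we recall in Section~\ref{sec:bridge}. We are not aware of earlier work on the deterministic problem.

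\textbf{Regularity of Heat Flow Maps.} For $T=\infty$, the map $G_\mu$ is the transport of Kim and Milman~\cite{KM}. Its Lipschitz regularity and stability, and the well-posedness of~\eqref{eq:ode}, have been studied under assumptions on the initial law~\cite{BP,Steph,CEP,Cont}. Here the initial measure is the unknown, so all estimates have to be derived from the output. The bound $\nabla u_r\preceq I_n/r$ that we use is the Euclidean case of the Li--Yau--Hamilton inequality~\cite{LY,Hamilton}. Solving a discrete problem by a topological argument and then passing to the limit follows Alexandrov's approach to curvature problems~\cite{Alexandrov}, and our fixed-point map is that of Nash~\cite{Nash}.

\subsection{Our Contributions}

The following results hold for every $T>0$. Table~\ref{tab} summarizes them.
\begin{itemize}
\item \textbf{Exact generation.} Theorem~\ref{thm:exact} shows that $\out$ maps onto the set of all probability measures.
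\item \textbf{Regularity from the output.} Theorem~\ref{thm:reg} derives local score regularity down to $t=0$ from H\"older continuity and positivity of the target.
\item \textbf{Bi-Lipschitz universality.} Theorem~\ref{thm:univ} identifies the $L^1$ closure and the KL closure of $\{\out p:p\in\mathcal M\}$.
\item \textbf{Size and form of the reweighting.} Theorem~\ref{thm:cost} shows that its relative entropy is of order $1/T$ as $T\downarrow0$. Corollary~\ref{cor:1d} characterizes it in dimension one.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Assumption on the target & Initial measure & Guarantee at fixed $T$\\
\midrule
none & reweighted target & exact generation\\
tails lighter than $\mathcal N(0,e^TI_n)$, \eqref{A1} & reweighted target, finite & exact generation\\
positive H\"older density on $U$, \eqref{A2} & positive H\"older density on $U$ & exact $C^1$ transport on $U$\\
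any density & finite Gaussian mixture & bi-Lipschitz, $L^1$ error $<\varepsilon$\\
$\DKL{p_H}{p_Z}<\infty$ & finite Gaussian mixture & bi-Lipschitz, KL error $<\varepsilon$\\
\bottomrule
\end{tabular}
\caption{Targets, initial measures and guarantees. No limit $T\to\infty$ is taken.}\label{tab}
\end{table}

\section{Main Results}\label{sec:main}

We begin with existence, continue with regularity, and combine the two into a universality theorem. Appendix~\ref{app:main} contains the proofs.

\begin{theorem}\label{thm:exact}
Let $T>0$ and let $P$ be a Borel probability measure on $\R^n$.
\begin{itemize}
\item[I] There is an admissible measure $\mu$ with $\out\mu=P$.
\item[II] Every such measure has the form $\mu=wP$ with a measurable weight $w:\R^n\to(0,\infty)$.
\item[III] Every such measure is finite, and can thus be normalized to a probability measure, if
\begin{equation}\tag{A1}\label{A1}
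\int e^{\lambda|x|^2/2}\,P(\d x)<\infty\quad\text{for some }\lambda>e^{-T}.
\end{equation}
\end{itemize}
\end{theorem}

The target may be discrete, singular or heavy-tailed. Compactly supported targets satisfy~\eqref{A1} for every $T$. The constant $e^{-T}$ cannot be lowered, already for $n=1$, see Section~\ref{sec:gauss}. In particular, Part~I would be false without infinite initial measures.

For finitely supported $P$, Part~I follows from Brouwer's theorem. The difficulty lies in the passage to the limit, because the weights could degenerate and the total mass of $\mu$ is not controlled. The key is the estimate
\begin{equation}\label{eq:speed}
(R-r)\,|u_r(\xi_r)|\le|\xi_R-\xi_r|+R\sqrt{2\Delta_r},\qquad
\Delta_r:=\log\frac{(R/r)^n}{\det\nabla F_{r\to R}(\xi_r)},
\end{equation}
which holds along every trajectory of every initial measure. A trajectory can therefore be fast only if it ends far away or if the flow compresses volume strongly along it. Strong compression can affect only a set of latent points of small volume. It follows that initial measures with tight outputs form a relatively compact family after normalization.

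The next theorem shows that every solution is regular wherever the target is.

\begin{theorem}\label{thm:reg}
Let $\mu$ be admissible with $\out\mu=P$. Suppose that, on an open set $U\subseteq\R^n$,
\begin{equation}\tag{A2}\label{A2}
P\text{ has a positive, locally H\"older continuous density }p_H .
\end{equation}
Then the following statements hold.
\begin{itemize}
\item[I] On $U$, the measure $\mu$ has a positive, locally H\"older continuous density $p_0$.
\item[II] $\int_0^T\sup_{x\in K}\|\nabla s_t(x)\|\,\d t<\infty$ for every compact $K\subset U$.
\item[III] As $\delta\downarrow0$, the maps $\varphi_{\delta\to T}$ converge in $C^1_{\mathrm{loc}}(U)$ to a $C^1$-diffeomorphism $\varphi_{0\to T}$ from $U$ onto an open set. On $U$,
\begin{equation}\label{eq:cov}
p_H=(p_Z\circ\varphi_{0\to T})\det\nabla\varphi_{0\to T},\qquad
\frac{p_0}{p_H}=\frac{p_T}{p_Z}\circ\varphi_{0\to T}.
\end{equation}
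\end{itemize}
\end{theorem}

Part~II is a local form of the score regularity assumed in~\cite[Corollary~2]{IS}. The proof is a bootstrap based on the second identity in~\eqref{eq:cov}. Two-sided bounds on $p_0$ make the transport H\"older continuous. The identity then makes $p_0$ H\"older continuous, which makes the transport $C^1$.

An exact transport cannot be globally bi-Lipschitz for general targets~\cite{Cornish}. This property is recovered at the price of an arbitrarily small error. Recall that for $p\in\mathcal M$ the map $\varphi_{0\to T}$ is a bi-Lipschitz $C^1$-diffeomorphism of $\R^n$~\cite[Corollaries~2 and~6]{IS}, so that $\out p=(\varphi_{0\to T}^{-1})_\#p_Z$.

\begin{theorem}\label{thm:univ}
Let $T>0$ and let $p_H$ be a probability density on $\R^n$.
\begin{itemize}
\item[I] $\inf_{p\in\mathcal M}\|p_H-\out p\|_{L^1}=0$.
\item[II] If $\DKL{p_H}{p_Z}<\infty$, then $\inf_{p\in\mathcal M}\DKL{p_H}{\out p}=0$.
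\item[III] If $\DKL{p_H}{p_Z}=\infty$, then $\DKL{p_H}{(\varphi^{-1})_\#p_Z}=\infty$ for every bi-Lipschitz diffeomorphism $\varphi$.
\end{itemize}
\end{theorem}

Hence the VP transports of Gaussian mixtures over one arbitrarily short horizon approximate the same targets, in $L^1$ and in KL divergence, as all bi-Lipschitz diffeomorphisms together.

\begin{remark}
The two limits $T\to\infty$ and $\delta\to0$ in~\cite[Theorem~1]{IS} play different roles. By Lemma~\ref{lem:flow}(i), the map $\varphi_{\delta\to T}$ is $\sigma(T)/\sigma(\delta)$-Lipschitz for every initial law. Its Gaussian pullback is therefore bounded by $(2\pi\sigma^2(\delta))^{-n/2}$. A fixed early stopping time thus rules out universality, whereas a fixed horizon does not.
\end{remark}

\section{Connection to Schr\"odinger Bridges and the Cost of a Short Horizon}\label{sec:bridge}

Suppose that the reverse-time SDE is used in place of~\eqref{eq:ode}. Started at $z$, it samples the posterior of $X_0$ given $X_T=z$. Its output from $p_Z$ therefore equals $P$ if and only if
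\[
P(\d y)=\mu(\d y)\int\phi_{\sigma^2(T)}\big(z-a(T)y\big)\,\frac{p_Z(z)}{p_T(z)}\,\d z .
\]
This is the Schr\"odinger system for the marginals $P$ and $p_Z$, the optimality condition of a convex entropy minimization problem~\cite{Leonard}. Theorem~\ref{thm:exact} solves a deterministic counterpart. The explicit posterior is replaced by the point mass at $G_\mu(z)$, which depends on $\mu$ through a nonlinear ODE, and we know of no variational formulation. The two problems have different solutions already for Gaussian targets, see Section~\ref{sec:gauss}.

A short horizon does have a cost, namely a large reweighting. Let $W_2$ denote the quadratic Wasserstein distance. The proof of the following theorem is in Appendix~\ref{app:cost}.

\begin{theorem}\label{thm:cost}
Let $p_H$ be a H\"older continuous probability density supported in $B_\rho$, and let $p_0$ be any probability density with $\out p_0=p_H$. Then $p_0\le\sigma(T)^{-n}e^{\rho^2/2}p_H$ almost everywhere, and
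\[
\frac12\left(\frac{W_2\big(p_H,\mathcal N(0,e^TI_n)\big)}{\sqrt{e^T-1}}-\sqrt n\right)_+^2
\le\DKL{p_H}{p_0}=\DKL{p_Z}{p_T}\le\frac{n+\rho^2}{2(e^T-1)} .
\]
\end{theorem}

The equality says that the reweighting is exactly as large as the terminal mismatch which it compensates. Both are of order $1/T$ as $T\downarrow0$, since $W_2(p_H,p_Z)>0$. Both are $O(e^{-T})$ as $T\to\infty$, so the usual choice $p_0=p_H$ is recovered in that limit.

\section{Illustrative Examples}\label{sec:examples}

\subsection{One-Dimensional Targets}

On the line, the transport is determined by the target, and the equation for $\mu$ becomes linear. Let $\Phi$ be the standard normal distribution function.

\begin{corollary}\label{cor:1d}
Let $n=1$ and let $g$ be a nondecreasing map with $g_\#p_Z=P$. At most one probability measure $\mu$ satisfies $\out\mu=P$. If it exists, as it does under~\eqref{A1}, it is the unique invariant distribution of the Markov chain
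\begin{equation}\label{eq:chain}
Y_{k+1}=g\big(a(T)Y_k+\sigma(T)Z_k\big),\qquad Z_k\sim p_Z\text{ independent}.
\end{equation}
\end{corollary}

For example, let $P$ put mass $\Phi(m)$ at $1$ and mass $\Phi(-m)$ at $-1$. Then $g(z)=\operatorname{sign}(z+m)$, and balancing the two transitions of~\eqref{eq:chain} gives
\[
\frac{\mu(\{1\})}{\mu(\{-1\})}=\frac{\Phi\big((m-a(T))/\sigma(T)\big)}{\Phi\big((-m-a(T))/\sigma(T)\big)} .
\]
This ratio tends to that of $P$ as $T\to\infty$. For $m>0$, it grows exponentially in $1/T$ as $T\downarrow0$.

\subsection{Gaussian Targets}\label{sec:gauss}

Let $\mu(\d y)=e^{-y^\top Qy/2}\,\d y$, where $Q$ is symmetric and $I_n+R^2Q\succ0$. Then $u_r(x)=rQ(I_n+r^2Q)^{-1}x$, so that $\xi_r=(I_n+r^2Q)^{1/2}\xi_0$. The output is $\mathcal N(0,\Sigma)$ for
\[
Q=\frac{e^T\Sigma^{-1}-I_n}{e^T-1}.
\]
This solution is finite exactly when $\Sigma\prec e^TI_n$, and it is Lebesgue measure when $\Sigma=e^TI_n$. For $n=1$ and $P=\mathcal N(0,e^T)$, the chain~\eqref{eq:chain} is a Gaussian random walk. It has no invariant distribution, so no finite solution exists. The integral in~\eqref{A1} is finite for this target whenever $\lambda<e^{-T}$, which proves that the constant is optimal.

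Finally, let $n=1$ and $\mu=\mathcal N(0,v)$. The ODE produces the variance $\Sigma=v/(a^2(T)v+\sigma^2(T))$, while the reverse-time SDE produces $\Sigma\,(\sigma^2(T)+a^2(T)\Sigma)$. These agree only if $\Sigma=1$.

\section{Conclusion}

The expressivity of VP transports does not rest on convergence of the diffusion to equilibrium. At every horizon, every target is the exact output of one of its reweightings, and Gaussian mixtures give bi-Lipschitz universality in $L^1$ and in KL divergence. The horizon governs the size of the reweighting and whether it can be normalized.

We have not settled uniqueness of the reweighting for $n\ge2$. Our existence proof also gives no convergent algorithm comparable to Sinkhorn's iteration for the Schr\"odinger system. A further question is how the Lipschitz constants in Theorem~\ref{thm:univ} depend on $T$ and on the accuracy.

\appendix
\numberwithin{equation}{section}

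\section{Proofs of Section~\ref{sec:main}}\label{app:main}

The proofs rely on Lemmas~\ref{lem:flow}--\ref{lem:confine}, which are established independently in Appendix~\ref{app:aux}.

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
I: For large $k$, let $P_k$ be $P$ conditioned on $B_k$. Lemma~\ref{lem:fixed} with $\omega=0$ gives probability measures $\mu_k$ with $\out\mu_k=P_k$. Since $P_k\to P$ weakly, Lemma~\ref{lem:compact} yields an admissible $\mu$ with $\out\mu=P$.

II: The measure $\mu$ is $\sigma$-finite and has the same null sets as $P$, by Lemma~\ref{lem:adm}(ii). The Radon--Nikodym theorem gives $w$.

III: Since $\lambda(1+R^2)>1$, we can choose $\eta>0$ with $(1+2\eta)^2<\lambda(1+R^2)$. Put
\[
E_\rho=\{z\in B_{(1+2\eta)\rho}:G(z)\notin B_\rho\}.
\]
By~\eqref{A1}, we have $\nu(E_\rho)\le P(B_\rho^c)\le Ce^{-\lambda\rho^2/2}$. On $E_\rho$, the density $\nu$ is at least $c\exp\big(-\frac{(1+2\eta)^2\rho^2}{2(1+R^2)}\big)$. Hence $\operatorname{vol}(E_\rho)\le Ce^{-c\rho^2}$. For $y\in B_{(1+\eta)\rho}$ and $Z\sim p_Z$, it follows that
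\[
\mathbb P\big(G(y+RZ)\notin B_\rho\big)\le\mathbb P(R|Z|>\eta\rho)+(2\pi R^2)^{-n/2}\operatorname{vol}(E_\rho)\le Ce^{-c\rho^2}.
\]
The identity $\mu=G_\#h_R$ of Lemma~\ref{lem:adm}(ii) now gives
\[
\mu(B_\rho)=\int\mathbb P\big(G(y+RZ)\in B_\rho\big)\,\mu(\d y)\ge\big(1-Ce^{-c\rho^2}\big)\,\mu(B_{(1+\eta)\rho}).
\]
Iterate along $\rho_k=(1+\eta)^k\rho_0$ with $\rho_0$ large. The product $\prod_k(1-Ce^{-c\rho_k^2})$ is positive and $\mu(B_{\rho_0})$ is finite, so $\mu$ is finite.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}

\begin{proof}
\emph{Step 1: Two-sided bounds.} Uniformly for $x$ in a compact subset of $U$ and for small $r$, we have $P(B(x,r))\ge cr^n$. Lemma~\ref{lem:adm}(iii) gives $\mu(B(x,r))\ge cr^{nN}$. By Lemma~\ref{lem:confine}, the measure $\mu$ has a density $p_0$ on $U$ that is locally bounded above and away from zero.

\emph{Step 2: H\"older continuity.} Let $B\subset U$ be a closed ball, and let $B'$ be the concentric ball of half the radius. By Step~1 and the tail estimate~\eqref{eq:tail}, there is $r_0\in(0,R)$ such that
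\[
c\le h_r(x)\le C,\qquad\E_{r,x}|V|\le C\qquad(x\in B,\ 0<r\le r_0).
\]
On $B_1$, the law of $V$ has the density $\phi_1(v)p_0(x-rv)/h_r(x)\ge c$. Thus $\Cov_{r,x}V\succeq\kappa I_n$ for some $\kappa\in(0,1)$, and~\eqref{eq:u} gives
\[
|u_r|\le C,\qquad\nabla u_r\preceq\frac{1-\kappa}{r}I_n\qquad\text{on }B,\quad 0<r\le r_0 .
\]
Decrease $r_0$ so that solutions starting in $B'$ stay in $B$ until time $r_0$.

Consider solutions $\xi,\xi'$ that start from $x,x'\in B'$ at times $d,d'\ge0$. Here, starting at time $0$ means convergence as $r\downarrow0$. Let $r_1\in(0,r_0]$ with $r_1\ge d,d'$. We use the speed bound up to $r_1$, Gr\"onwall's lemma on $[r_1,r_0]$, and Lemma~\ref{lem:flow}(i) on $[r_0,R]$. This yields
\begin{equation}\label{eq:holder}
|\xi_R-\xi_R'|\le\frac R{r_0}\Big(\frac{r_0}{r_1}\Big)^{1-\kappa}\big(|x-x'|+2Cr_1\big).
\end{equation}
We apply~\eqref{eq:holder} three times.
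\begin{itemize}
\item With $x=x'$ and $r_1=\max(d,d')$, it shows that $F_{d\to R}$ converges uniformly on $B'$ as $d\downarrow0$. This defines a limit $F$ on $U$.
\item With $r_1=|x-x'|\le r_0$ and $d=d'\downarrow0$, it shows that $F$ is $\kappa$-H\"older on $B'$.
\item With $x=x'=G(z)$, $\xi'=\xi(z)$, $d'=0$ and $r_1=d\downarrow0$, it shows that $F(G(z))=z$ whenever $G(z)\in U$.
\end{itemize}
Since $\mu=G_\#h_R$ and $P=G_\#\nu$, every Borel set $E\subseteq U$ satisfies
\[
\mu(E)=\int_{G^{-1}(E)}\frac{h_R}{\nu}\big(F(G(z))\big)\,\nu(z)\,\d z=\int_E\frac{h_R}{\nu}\big(F(x)\big)\,p_H(x)\,\d x .
\]
We may therefore take
\begin{equation}\label{eq:ratio}
p_0=p_H\cdot\frac{h_R}{\nu}\circ F\qquad\text{on }U .
\end{equation}
This function is positive and locally H\"older, which proves I.

\emph{Step 3: Differentiability.} Let $p_0$ be $\beta$-Hölder near $B$, with $\beta\in(0,1)$. The derivatives of $\phi_{r^2}$ have integral zero. Subtracting $p_0(x)$ under the integral and using~\eqref{eq:tail}, we obtain $|\nabla h_r|\le Cr^{\beta-1}$ and $\|\nabla^2h_r\|\le Cr^{\beta-2}$ on $B$. Since $h_r\ge c$,
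\[
\|\nabla u_r\|=r\|\nabla^2\log h_r\|\le Cr^{\beta-1}\qquad\text{on }B .
\]
In the original variables, this gives $\|\nabla s_t\|\le Ct^{\beta/2-1}$ on $B'$ for small $t$, which proves II.

On $B$, the field $u_r$ is thus bounded and $C^1$, with a time-integrable bound on its gradient. By Picard iteration and the variational equation, a solution starts at time $0$ from every $x\in B'$, its endpoint $F(x)$ is $C^1$ in $x$ with $\det\nabla F>0$, and $F_{d\to R}\to F$ in $C^1$. Since $G(F(x))=x$, the map $F$ is injective on $U$. Letting $d\downarrow0$ in $h_d=(h_R\circ F_{d\to R})\det\nabla F_{d\to R}$ gives $p_0=(h_R\circ F)\det\nabla F$. By~\eqref{eq:ratio}, this is equivalent to $p_H=(\nu\circ F)\det\nabla F$. Part III follows with $\varphi_{0\to T}=a(T)F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}

\begin{proof}
We use the entropy inequality $\int\psi\,p_H\le\DKL{p_H}{q}+\log\int e^{\psi}q$ for probability densities $q$. We also use the following bound, in which $a=a(t)$ and $\sigma=\sigma(t)$:
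\begin{equation}\label{eq:mehler}
\frac{\phi_{\sigma^2}(x-ay)}{p_Z(x)}=\sigma^{-n}\exp\Big(\frac{|y|^2}2-\frac{|y-ax|^2}{2\sigma^2}\Big)\le\sigma^{-n}e^{|y|^2/2}.
\end{equation}

II: By the entropy inequality with $\psi=|x|^2/4$, the density $p_H$ has a finite second moment. Put $\mathcal H(q)=\int p_H\log(p_Z/q)$, so that $\DKL{p_H}{q}=\DKL{p_H}{p_Z}+\mathcal H(q)$. Fatou's lemma gives the implication
\begin{equation}\label{eq:fatou}
q_k\ge e^{-C(1+|x|^2)}\text{ for all }k,\quad\liminf_kq_k\ge q\text{ a.e.}\quad\Longrightarrow\quad\limsup_k\mathcal H(q_k)\le\mathcal H(q).
\end{equation}
A finite nonzero measure $\mu$ satisfies~\eqref{A0} for every horizon. For $\delta>0$, its flow map $\varphi=\varphi_{\delta\to T+\delta}$ is the transport over the horizon $T$ for the initial density $p_\delta$. By Lemma~\ref{lem:flow}(i), the corresponding pullback is
\begin{equation}\label{eq:qdelta}
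q^\mu_\delta:=(p_Z\circ\varphi)\det\nabla\varphi=p_\delta\cdot\frac{p_Z}{p_{T+\delta}}\circ\varphi .
\end{equation}
If $\mu$ is finitely supported, then $q_\delta^\mu=\out p$ with $p=p_\delta/\mu(\R^n)\in\mathcal M$. Fix $\varepsilon>0$.

\emph{Step 1: A smooth target.} Clip $p_H/p_Z$ to an interval $[1/m,m]$, mollify, and normalize. The function $\log(p_H/p_Z)$ is $p_H$-integrable. By dominated convergence, we therefore obtain a smooth $f$ with $c\le f\le C$ and $\int fp_Z=1$ such that $\DKL{p_H}{fp_Z}<\varepsilon$.

\emph{Step 2: An exact solution on a ball.} Let $K=B_\rho$, $\tau=e^{-2\rho^2/R^2}$ and $\omega=\tau p_Z\mathbf 1_{K^c}$. Lemma~\ref{lem:fixed} provides a measure $\mu=\mu_K+\omega$, with $\mu_K$ a probability measure on $K$, such that
\[
\out\mu=\frac{\theta\,fp_Z}{\int_Kfp_Z}\quad\text{on }K,\qquad\theta=\out\mu(K).
\]
In Lemma~\ref{lem:adm}(iii) we have $b\ge e^{-\rho^2/R^2}$, so $1-\theta\le Ce^{-\rho^2/(NR^2)}$ with $C$ independent of $\rho$. The VP process preserves $p_Z$, and thus~\eqref{eq:mehler} gives
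\[
p_t\le Dp_Z\quad\text{for all }t\ge T,\qquad D:=\sigma(T)^{-n}e^{\rho^2/2}+1 .
\]

Every ball has at least half of its volume in $K$ or at least half in $K^c$. We use Lemma~\ref{lem:adm}(iii) in the first case and $\mu\ge\omega$ in the second. This gives $\mu(B(x,r))\ge cr^{nN}$ for $x\in B_{\rho+1}$ and small $r$. By Lemma~\ref{lem:confine} and the definition of $\omega$, we have $\mu\ge c_\rho p_Z$ on $\R^n$ for some $c_\rho>0$. Hence $p_\delta\ge c_\rho p_Z$, and~\eqref{eq:qdelta} gives $q_\delta^\mu\ge p_\delta/D\ge c_\rho p_Z/D$ for all $\delta$.

Now let $\delta\downarrow0$. In the interior of $K$, Theorem~\ref{thm:reg} shows that $\varphi_{T\to T+\delta}\circ\varphi_{\delta\to T}\to\varphi_{0\to T}$ in $C^1_{\mathrm{loc}}$, and therefore $\lim q_\delta^\mu\ge\theta fp_Z$. Outside $K$, we have $p_\delta\to\tau p_Z$, and therefore $\liminf q_\delta^\mu\ge\tau p_Z/D$. By~\eqref{eq:fatou},
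\[
\limsup_{\delta\downarrow0}\mathcal H(q_\delta^\mu)\le\log\frac1\theta-\int_Kp_H\log f+\log\frac D\tau\int_{K^c}p_H .
\]
As $\rho\to\infty$, we have $\theta\to1$, $\log(D/\tau)=O(\rho^2)$ and $\rho^2\int_{K^c}p_H\to0$. The right-hand side thus tends to $\mathcal H(fp_Z)$. Fix $\rho$ and $\delta$ such that $\mathcal H(q_\delta^\mu)<\mathcal H(fp_Z)+\varepsilon$.

\emph{Step 3: Discretization.} Choose finitely supported measures $\mu_k\to\mu$ weakly. Their marginals $p_t^k$ converge with all spatial derivatives, locally uniformly on $[\delta,T+\delta]\times\R^n$. Hence $q_\delta^{\mu_k}\to q_\delta^\mu$ pointwise. On this time interval, uniformly in $k$,
\[
e^{-C(1+|x|^2)}\le p_t^k(x)\le C .
\]
By~\eqref{eq:jensen} and $A^k_{\sqrt2r}\le\mu_k(\R^n)$, the vector fields grow at most linearly, uniformly in $k$. Gr\"onwall's lemma gives $|\varphi^k_{\delta\to T+\delta}(x)|\le C(1+|x|)$, and~\eqref{eq:qdelta} gives $q_\delta^{\mu_k}\ge e^{-C(1+|x|^2)}$. By~\eqref{eq:fatou}, we conclude that $\DKL{p_H}{q_\delta^{\mu_k}}<2\varepsilon$ for large $k$.

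I: Bounded densities with compact support are $L^1$-dense and satisfy the assumption of II. The claim follows from Pinsker's inequality.

III: The pullback $q$ of a bi-Lipschitz diffeomorphism satisfies $q\le Ce^{-c|x|^2}$. If $\DKL{p_H}{q}$ were finite, the entropy inequality would give $p_H$ a finite second moment. Since $\log(q/p_Z)\le C+|x|^2/2$, the divergence $\DKL{p_H}{p_Z}$ would then be finite as well.
\end{proof}

\section{Proofs of Sections~\ref{sec:bridge} and~\ref{sec:examples}}\label{app:cost}

\subsection{Proof of Theorem~\ref{thm:cost}}

\begin{proof}
By Theorem~\ref{thm:exact}, the density $p_0$ vanishes almost everywhere outside $U=\{p_H>0\}\subseteq B_\rho$. The pointwise bound follows from~\eqref{eq:cov} and~\eqref{eq:mehler}. The first identity in~\eqref{eq:cov} gives $(\varphi_{0\to T})_\#p_H=p_Z$, and the second then gives
\[
\DKL{p_H}{p_0}=\DKL{p_Z}{p_T}=\DKL{\nu}{h_R}=:H .
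\]
By convexity of the divergence,
\[
H\le\sup_{|y|\le\rho}\DKL{\phi_{1+R^2}}{\phi_{R^2}(\cdot-y)}\le\frac{n+\rho^2}{2R^2}.
\]

For the lower bound, consider the Markov kernel that sends $z$ to the posterior law of $V$ at $(r,\xi_r(z))$. It maps $h_R$ to $p_Z$, because $(\xi_r)_\#h_R=h_r$ and $h_r$ is the law of $Y+rZ$ for independent $Y\sim p_0$ and $Z\sim p_Z$. By the data processing inequality, it maps $\nu$ to a law $m_r$ with $\DKL{m_r}{p_Z}\le H$. Talagrand's inequality $W_2^2(m,p_Z)\le2\DKL{m}{p_Z}$~\cite{Talagrand} and Jensen's inequality give
\[
\|u_r\circ\xi_r\|_{L^2(\nu)}\le\Big(\int|v|^2\,m_r(\d v)\Big)^{1/2}\le\sqrt n+\sqrt{2H}.
\]
Integration over $r\in(0,R]$ yields $W_2(p_H,\nu)\le\|G-\mathrm{id}\|_{L^2(\nu)}\le R(\sqrt n+\sqrt{2H})$, which is the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:1d}}

\begin{proof}
Let $\out\mu=P$. Trajectories on the line do not cross, so $G_\mu$ is nondecreasing and equals $g$ almost everywhere. Lemma~\ref{lem:adm}(ii) gives $\mu=g_\#p_T$, which says that $\mu$ is invariant for~\eqref{eq:chain}. Every transition probability of this chain has the same null sets as $P$, and hence so does every nonzero invariant measure. If there were two invariant distributions, the positive and negative parts of their difference would be nonzero, invariant and mutually singular. This is impossible.
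\end{proof}

\section{Auxiliary Results for Section~\ref{sec:main}}\label{app:aux}

We work in noise-level coordinates. The first lemma collects estimates that hold for every initial measure.

\begin{lemma}\label{lem:flow}
Let $\mu$ satisfy~\eqref{A0} and let $0<r\le r'\le R$.
\begin{itemize}
\item[(i)] The map $F_{r\to r'}$ is defined on $\R^n$, injective and $(r'/r)$-Lipschitz, and $h_r=(h_{r'}\circ F_{r\to r'})\det\nabla F_{r\to r'}$.
\item[(ii)] Along a solution, $\Delta_r=\log\big(A_R(\xi_R)/A_r(\xi_r)\big)$. This quantity is nonnegative and nonincreasing in $r$, and~\eqref{eq:speed} holds.
\item[(iii)] If $r\le R/\sqrt2$, $\eta>0$ and $k\ge0$, then
\begin{gather}
e^{|u_r(x)|^2/4}\le A_{\sqrt2r}(x)/A_r(x),\label{eq:jensen}\\
\int_{|x-y|\ge\eta}\Big(\frac{|x-y|}r\Big)^ke^{-|x-y|^2/(2r^2)}\,\mu(\d y)\le C_ke^{-\eta^2/(8r^2)}A_R(x).\label{eq:tail}
\end{gather}
\end{itemize}
\end{lemma}

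\begin{proof}
(i) By~\eqref{eq:u}, we have $\langle u_r(x)-u_r(x'),x-x'\rangle\le|x-x'|^2/r$. With $x'=0$ this excludes forward blow-up, and Gr\"onwall's lemma gives the Lipschitz bound. Injectivity follows from uniqueness for smooth ODEs. The heat equation $\partial_rh_r=r\operatorname{div}\nabla h_r=-\operatorname{div}(h_ru_r)$ gives $\frac{\d}{\d r}\log h_r(\xi_r)=-\operatorname{div}u_r(\xi_r)$. Liouville's formula completes the proof.

(ii) The expression for $\Delta_r$ follows from (i). Its sign and monotonicity follow from
\[
\frac{\d}{\d r}\log A_r(\xi_r)=\frac nr-\operatorname{div}u_r(\xi_r)=\frac1r\operatorname{tr}\Cov_{r,\xi_r}V\ge0 .
\]
Since $\xi_R-Y=\xi_R-\xi_r+rV$, we have
\[
e^{\Delta_r}=\E_{r,\xi_r}\exp\Big(\frac{|V|^2}2-\frac{|\xi_R-\xi_r+rV|^2}{2R^2}\Big).
\]
The exponent is convex in $V$ because $r\le R$. With $u=u_r(\xi_r)$, Jensen's inequality gives
\[
R^2|u|^2\le2R^2\Delta_r+|\xi_R-\xi_r+ru|^2 .
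\]
Thus $R|u|\le R\sqrt{2\Delta_r}+|\xi_R-\xi_r|+r|u|$, which is~\eqref{eq:speed}.

(iii) The right-hand side of~\eqref{eq:jensen} equals $\E_{r,x}e^{|V|^2/4}$, so Jensen's inequality applies. For~\eqref{eq:tail}, put $v=|x-y|/r$ and write $v^ke^{-v^2/2}=(v^ke^{-v^2/8})\,e^{-v^2/8}\,e^{-v^2/4}$. The three factors are at most $C_k$, $e^{-\eta^2/(8r^2)}$ and $e^{-|x-y|^2/(2R^2)}$, respectively.
\end{proof}

\begin{lemma}\label{lem:adm}
\leavevmode
\begin{itemize}
\item[(i)] Every finite nonzero measure is admissible.
\item[(ii)] If $\mu$ is admissible, then $(\xi_r)_\#h_R=h_r$ and $G_\#h_R=\mu$. In particular, $\mu$ and $\out\mu$ have the same null sets.
\item[(iii)] There are $C,N>1$, depending only on $n$ and $T$, such that for every admissible $\mu$ and every Borel set $E$,
\[
\out\mu(E)\le C\big(\mu(E)/b\big)^{1/N},\qquad b:=\int e^{-|y|^2/R^2}\mu(\d y).
\]
\end{itemize}
\end{lemma}

\begin{proof}
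(i) By Lemma~\ref{lem:flow}(i), the map $F_{r\to R}$ pushes $h_r$ to the restriction of $h_R$ to its image. The two densities have the same finite mass, so the image has full measure. Almost every backward solution therefore exists on $(0,R]$, and $(\xi_r)_\#h_R=h_r$. Moreover,
\begin{equation}\label{eq:flux}
|u_r(x)|\,h_r(x)\le\int\frac{|x-y|}r\,\phi_{r^2}(x-y)\,\mu(\d y).
\end{equation}
The length of the trajectory, integrated against $h_R$, is thus at most $R\sqrt n\,\mu(\R^n)$. Hence almost every trajectory converges.

(ii) By admissibility, the image of $F_{r\to R}$ has full measure, which gives the first identity. By~\eqref{eq:tail}, the densities $h_r$ converge vaguely to $\mu$ as $r\downarrow0$, and their masses on each compact set are bounded uniformly in $r$. For $r\le R/2$, the right-hand side of~\eqref{eq:flux} is at most $Ch_{2r}(x)$. For $f\in C_c^1(\R^n)$, it follows that
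\[
\int|f\circ\xi_r-f\circ G|\,h_R\le\int_0^r\!\!\int|\nabla f|\,|u_{r'}|\,h_{r'}\,\d x\,\d r'\le C_f\,r .
\]
Therefore $\int(f\circ G)h_R=\lim_{r\downarrow0}\int fh_r=\int f\,\d\mu$. The last claim holds because $h_R$ and $\nu$ are both positive.

(iii) We have $h_R(z)\ge(2\pi R^2)^{-n/2}b\,e^{-|z|^2/R^2}$. Choose $N>2(1+R^2)/R^2$. H\"older's inequality and (ii) give
\[
\nu(G^{-1}(E))\le\mu(E)^{1/N}\Big(\int(\nu^N/h_R)^{1/(N-1)}\Big)^{(N-1)/N}\le C\big(\mu(E)/b\big)^{1/N}.\qedhere
\]
\end{proof}

The next lemma is the central estimate. Its constants depend on $\mu$ only through the location of the output. We use the convex function
\[
\Psi(z):=\log A_R(z)+\frac{|z|^2}{2R^2}=\log\int e^{\langle z,y\rangle/R^2}e^{-|y|^2/(2R^2)}\,\mu(\d y).
\]

\begin{lemma}\label{lem:apriori}
For $\varepsilon,M_0>0$ there is $M=M(n,T,\varepsilon,M_0)$ with the following property. If $\mu$ is admissible and $\out\mu(B_{M_0})\ge1-\varepsilon$, then there is a Borel set $\Gamma$ with $\nu(\Gamma)\ge1-3\varepsilon$ such that, for $z,z'\in\Gamma$ and $0<r\le R/4$,
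\[
|\xi_r(z)|\le M,\qquad|u_r(\xi_r(z))|\le M\sqrt{\log(R/r)},\qquad|\Psi(z)-\Psi(z')|\le M .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Strong compression is rare.} Enlarge $M_0$ so that also $\nu(B_{M_0})\ge1-\varepsilon$. For integers $j,l\ge0$ and $\Lambda>0$, put $r_j=2^{-j}R$ and
\[
E_{j,l}=\big\{z:\ |\xi_{r_j}(z)|\le2^l,\ \ \Delta_{r_j}(z)\ge\Lambda+(n+1)(j+l)\log2\big\}.
\]
This set is the image under $F_{r_j\to R}$ of a subset of $B_{2^l}$ on which the Jacobian determinant is at most $2^{jn}e^{-\Lambda}2^{-(n+1)(j+l)}$. Since $\nu\le1$,
\[
\nu(E_{j,l})\le\operatorname{vol}(B_1)\,e^{-\Lambda}2^{-j-l}.
\]
Choose $\Lambda$ with $4\operatorname{vol}(B_1)e^{-\Lambda}\le\varepsilon$. Let $\Gamma$ consist of the points $z\in B_{M_0}$ that lie in no $E_{j,l}$ and for which $G(z)$ exists and belongs to $B_{M_0}$. Then $\nu(\Gamma)\ge1-3\varepsilon$.

\emph{Step 2: Position and speed.} Fix $z\in\Gamma$ and put $S=\max\{1,\sup_{r\le R/4}|\xi_r(z)|\}$. This is finite because $G(z)$ exists. Given $r\le R/4$, choose $j,l$ with $r/2<r_j\le r$ and $S\le2^l<2S$. Since $z\notin E_{j,l}$, monotonicity of $\Delta_r$ and~\eqref{eq:speed} give
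\begin{equation}\label{eq:self}
\Delta_r\le\Lambda+(n+1)\log\frac{4SR}r,\qquad|u_r(\xi_r)|\le\frac{4(M_0+S)}{3R}+2\sqrt{\Delta_r}.
\end{equation}
Integrating the speed over $(0,R/4]$ and using $|G(z)|\le M_0$, we obtain
\[
S\le1+M_0+\frac{M_0+S}3+C\big(1+\sqrt\Lambda+\sqrt{\log S}\big),\qquad C=C(n,T).
\]
Hence $S$ is bounded in terms of $n,T,\varepsilon,M_0$. The first two claims now follow from~\eqref{eq:self}, as does a bound on $\Delta_{R/4}$.

\emph{Step 3: Oscillation.} Put $r=R/4$. The function $\psi(x)=\log A_r(x)+|x|^2/(2r^2)$ is convex, and $\nabla\psi(x)=x/r^2-u_r(x)/r$. Convexity gives
\[
|\psi(x)-\psi(x')|\le\max\{|\nabla\psi(x)|,|\nabla\psi(x')|\}\,|x-x'| .
\]
By Step~2, this is bounded for $x,x'\in\xi_r(\Gamma)$. The difference
\[
\Psi(z)-\psi(\xi_r(z))=\Delta_r(z)+\frac{|z|^2}{2R^2}-\frac{|\xi_r(z)|^2}{2r^2}
\]
is bounded on $\Gamma$ as well, which proves the third claim.
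\end{proof}

\begin{lemma}\label{lem:compact}
Let $\mu_k$ be admissible measures, normalized by $\int e^{-|y|^2/(2R^2)}\mu_k(\d y)=1$, whose outputs form a tight sequence. Then a subsequence converges vaguely to an admissible measure $\mu$, and $\out\mu_k\to\out\mu$ weakly along this subsequence.
\end{lemma}

\begin{proof}
By tightness, Lemma~\ref{lem:apriori} provides for each $\varepsilon$ sets $\Gamma_k$ and a constant $M$ that does not depend on $k$.

\emph{Step 1: Exponential moments.} Fix $\rho\ge2$. Choose $\varepsilon$ so small that $B_1$ and the half-spaces $\{z:\langle e,z\rangle\ge\rho\}$, $|e|=1$, have $\nu$-measure greater than $3\varepsilon$. Let $m_k=\sup_{\Gamma_k}\Psi_k<\infty$. For $z\in B_\rho$, the set $\{z':\langle\nabla\Psi_k(z),z'-z\rangle\ge0\}$ contains one of these half-spaces, so it meets $\Gamma_k$. By convexity, $\Psi_k\le m_k$ on $B_\rho$. Now pick $z_k\in\Gamma_k\cap B_1$. Since $\Psi_k(0)=0$,
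\[
m_k-M\le\Psi_k(z_k)\le\tfrac12\Psi_k(0)+\tfrac12\Psi_k(2z_k)\le\tfrac12m_k .
\]
Thus $\Psi_k\le2M$ on $B_\rho$. As $\rho$ is arbitrary, the probability measures $\tilde\mu_k=e^{-|y|^2/(2R^2)}\mu_k$ have uniformly bounded exponential moments of each order.

\emph{Step 2: Convergence of the fields.} Pass to a subsequence with $\tilde\mu_k\to\tilde\mu$ weakly, and put $\mu=e^{|y|^2/(2R^2)}\tilde\mu$. This measure is nonzero, satisfies~\eqref{A0}, and is the vague limit of $\mu_k$. For $(r,x)$ in a compact subset of $(0,R]\times\R^n$, the kernel $\exp\big(\frac{|y|^2}{2R^2}-\frac{|x-y|^2}{2r^2}\big)$ and each of its derivatives in $(r,x)$ are bounded by $Ce^{C|y|}$. Hence $u^k\to u$ and $\nabla u^k\to\nabla u$ locally uniformly on $(0,R]\times\R^n$.

\emph{Step 3: Admissibility.} Let $\varepsilon>0$ be arbitrary. The points that lie in infinitely many $\Gamma_k$ form a set of $\nu$-measure at least $1-3\varepsilon$. Let $z$ be such a point, and fix $r\le R/4$. Along a further subsequence, $\xi_r^k(z)$ converges to some $x$. The limiting ODE has global forward solutions, so continuous dependence gives
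\[
z=F^k_{r\to R}(\xi_r^k(z))\longrightarrow F_{r\to R}(x).
\]
The limiting backward solution from $z$ therefore exists on $[r,R]$, and hence on $(0,R]$. By continuous dependence again, $\xi_r^k(z)\to\xi_r(z)$ along the whole sequence of Step~2, for every $r$. The limit inherits the integrable speed bound $M\sqrt{\log(R/r)}$, so $G(z)$ exists. Since $\varepsilon$ is arbitrary, $\mu$ is admissible and $\xi_r^k\to\xi_r$ almost everywhere.

\emph{Step 4: Convergence of the outputs.} For $r\le R/4$, almost everywhere on $\Gamma_k$,
\[
|G^k-G|\le M\int_0^r\sqrt{\log(R/r')}\,\d r'+|\xi_r^k-\xi_r|+|\xi_r-G| .
\]
Let $k\to\infty$, then $r\downarrow0$, and then $\varepsilon\downarrow0$. This shows that $G^k\to G$ in $\nu$-measure, so the outputs converge weakly.
\end{proof}

\begin{lemma}\label{lem:fixed}
Let $P$ be a probability measure on a compact set $K$, and let $\omega$ be a finite measure with $\omega(K)=0$. There are a probability measure $\mu$ on $K$ and $\theta\in(0,1]$ such that $\out(\mu+\omega)=\theta P$ on $K$. If $\omega=0$, then $\theta=1$.
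\end{lemma}

\begin{proof}
Let $\mathcal P(K)$ be the weakly compact space of probability measures on $K$. For $\mu\in\mathcal P(K)$, let $\Theta(\mu)$ be $\out(\mu+\omega)$ conditioned on $K$. By Lemma~\ref{lem:adm}(ii), this is well defined and has the same null sets as $\mu$, and no conditioning is needed if $\omega=0$. We show that $\Theta$ maps onto $\mathcal P(K)$.

\emph{Continuity.} Lemma~\ref{lem:adm}(iii) gives, uniformly in $\mu\in\mathcal P(K)$,
\begin{equation}\label{eq:outside}
\out(\mu+\omega)(E)\le C\omega(E)^{1/N}\qquad\text{for }E\subseteq K^c .
\end{equation}
Let $\mu_k\to\mu$ in $\mathcal P(K)$. By~\eqref{eq:outside}, the outputs of $\mu_k+\omega$ are tight. Each subsequential limit provided by Lemma~\ref{lem:compact} is a constant multiple of $\mu+\omega$. Hence $\out(\mu_k+\omega)\to\out(\mu+\omega)$ weakly. Again by~\eqref{eq:outside}, the output mass of $\{x:0<\operatorname{dist}(x,K)<\eta\}$ tends to zero with $\eta$, uniformly in $k$. The restrictions to $K$ therefore converge weakly too, and $\Theta(\mu_k)\to\Theta(\mu)$.

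\emph{Finite support.} Let $P=\sum_{i=1}^m\alpha_i\delta_{y_i}$. Identify the probability measures on $\{y_1,\dots,y_m\}$ with the simplex. The map $\Theta$ preserves this simplex, and $\Theta(w)_i=0$ whenever $w_i=0$. By Brouwer's theorem, the map
\[
w\longmapsto\Big(\frac{w_i+(\alpha_i-\Theta(w)_i)_+}{1+\gamma(w)}\Big)_{i=1}^m,\qquad\gamma(w):=\sum_{i=1}^m(\alpha_i-\Theta(w)_i)_+,
\]
has a fixed point $w$. It satisfies $\gamma(w)w_i=(\alpha_i-\Theta(w)_i)_+$ for all $i$. Suppose that $\gamma(w)>0$. Then $\Theta(w)_i<\alpha_i$ whenever $w_i>0$, and $\Theta(w)_i=0\le\alpha_i$ otherwise. This is impossible, because both vectors sum to one. Hence $\gamma(w)=0$ and $\Theta(w)=P$.

\emph{General case.} The image of $\Theta$ is compact and contains the finitely supported measures, which are dense in $\mathcal P(K)$.
\end{proof}

\begin{lemma}\label{lem:confine}
Let $\mu$ be admissible, let $K$ be compact, and let $K'$ be its closed $\eta$-neighbourhood for some $\eta>0$. Suppose that there are $c,m>0$ with $\mu(B(x,r))\ge cr^m$ for all $x\in K'$ and all small $r$. Then $C^{-1}\out\mu\le\mu\le C\out\mu$ on $K$ for some $C$.
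\end{lemma}

\begin{proof}
We have $A_r(x)\ge e^{-1/2}\mu(B(x,r))$ and, for small $r$, $A_{\sqrt2r}\le A_R$. By~\eqref{eq:jensen}, there is $r_0>0$ such that $|u_r|\le C\sqrt{\log(1/r)}$ on $K'$ for $r\le r_0$. Decrease $r_0$ until the integral of this bound over $(0,r_0]$ is less than $\eta$. A trajectory whose limit lies in $K$ then stays in $K'$ up to time $r_0$. Hence $G^{-1}(K)$ is contained in the compact set $F_{r_0\to R}(K')$, on which $h_R/\nu$ is bounded above and away from zero. The claim follows from $\mu=G_\#h_R$ and $\out\mu=G_\#\nu$.
\end{proof}

\end{document}
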